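# Exact and Oracle-Efficient Spatial Prediction with Unknown Margins via Rank Whitening

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent data, conformal prediction has exact coverage under every continuous distribution, and in large samples it matches an oracle that knows the distribution. Sequential whitening extends exact coverage to arbitrary spatial designs, but only for elliptical laws. We show that the marginal distribution can be left free under spatial dependence, and we determine what this costs. The responses are an unknown increasing transformation of a latent field with a specified law, and we predict the rank of the target from the ranks of the data. For every latent law, design and target, the resulting interval has exact coverage, and its predictive distribution is minimax within a factor of four. Averaged over $N$ sequential targets, it matches the oracle whenever the Fisher information of the latent law is $o(N^3)$. This threshold is sharp, and no stationarity, mixing or Gaussianity is needed. For Gaussian dependence with a nugget, the average squared error is of order $1/N$, up to logarithms, under every design. For Matérn fields without a nugget, on quasi-uniform designs in dimension $d\ge2$, the oracle is attainable uniformly over transformations exactly when the smoothness satisfies $\nu<d$.

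## 1 Introduction

Conformal prediction is attractive because it asks nothing of the distribution of the responses (Vovk et al., 2005). Spatial data need this protection. Pollutant concentrations, permeabilities and ore grades are skewed in ways that are hard to model.

In this article, the sites are fixed and arbitrary, so exchangeability is not available. Mao et al. (2024) obtain finite-sample coverage for randomly sampled sites and asymptotic coverage under infill. Sen and Saha (2026) obtain exact coverage under any design by whitening the residuals sequentially. Their guarantee assumes both the dependence, through a correct covariance, and the shape of the distribution, through ellipticity. Without the second assumption, coverage can fall to about one half. We ask whether modelling the dependence alone is enough for exact and efficient prediction.

Geostatistics separates dependence from margins through transformed Gaussian fields and copulas (Bücher and Klein, 2026). The transformation is usually parametric (De Oliveira et al., 1997) or estimated by normal scores. The latter is hard to justify under strong dependence, where the histogram of one realization need not approach the marginal law. Hirano and Yajima (2013) and Bevilacqua and Araya (2026) prove that linear kriging is asymptotically optimal under infill for a fixed, sufficiently regular transformation. The latter authors also show that its standardized error is generally not normal.

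Ranks eliminate the transformation altogether (Pettitt, 1982; Hoff, 2007). Their efficiency has been studied for parameter estimation with independent errors or replicates (Bickel and Ritov, 1997; Hoff et al., 2014; Hoff and Basu, 2026). Chen et al. (2009) treat unknown margins in geometrically ergodic Markov models. These results do not cover prediction from a single realization with arbitrary dependence. We make three contributions.

1. *Validity and optimality.* The rank-whitened interval has exact coverage for every marginal transformation. At each target of each design, its loss relative to the oracle is at most four times the worst-case loss of any competing method.
2. *Efficiency and robustness.* One inequality, valid for arbitrary dependence, bounds the average loss by the Fisher information of the latent law and the error in the working model.
3. *Sharp rates and diagnostics.* For Gaussian dependence, we prove upper and lower bounds that match up to logarithms in the standard models. We also give a formula for the loss at a specified target.

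The construction combines the rank likelihood with conformal randomization, and its validity is elementary. The new results are Theorems 2–5 and Proposition 1.

Section 2 sets up the problem, Section 3 describes the method, and Section 4 states the guarantees. Section 5 discusses their limits. All proofs are in the Supplementary Material.

## 2 Problem definition

### 2.1 Conformal prediction for independent data

If $N$ observations are i.i.d. from a continuous law, the last is equally likely to fall in each of the $N$ gaps formed by the others (Hill, 1968). Central gaps therefore form a prediction interval whose coverage does not depend on the law. Its end points are sample quantiles, so it also approaches the interval we would use if the law were known.

### 2.2 What changes under spatial dependence

At arbitrary sites $s_1,\dots,s_N$, let

$$Y_i=g(Z_i),\qquad Z=(Z_1,\dots,Z_N)\sim P. \tag{1}$$

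Here $P$ has a Lebesgue density, and $g$ is an unknown strictly increasing function, which need not be continuous. The law $P$ may depend on the sites and on covariates. When its margins are equal, (1) specifies a copula and leaves the common continuous margin free. Independent coordinates then give the setting of Section 2.1.

Linear whitening can fail in this model even with the true covariance of $Y$. Let the latent values be standard Gaussian and independent, except that the target is correlated with one fitting site. Take $g(z)=\operatorname{sign}(z)+\epsilon z$ with $\epsilon\to0$, and let $\rho\in(0,1)$ be the correlation between the two dependent signs. Every absolute calibration score tends to one. The target score tends to $\{(1-\rho)/(1+\rho)\}^{1/2}$ if the signs agree, and to its reciprocal otherwise. Coverage therefore tends to $(1+\rho)/2$ at every nominal level for which the interval is bounded.

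### 2.3 The oracle and the loss

We predict $Y_j$ from $Y_{\mathcal D}$, where $j\notin\mathcal D$. Let $F(\cdot\mid Z_{\mathcal D})$ be the conditional distribution function of $Z_j$. An oracle that knows $g$ and $P$ uses

$$C^{\rm o}_\alpha=[q(\alpha/2),\,q(1-\alpha/2)],\qquad q(u)=g\{F^{-1}(u\mid Z_{\mathcal D})\}.$$

Its score $U=F(Z_j\mid Z_{\mathcal D})$ is uniform and independent of the data.

A *predictive distribution* is a nondecreasing function $\widetilde F:\mathbb R\to[0,1]$ computed from $Y_{\mathcal D}$, possibly with independent randomization. Its interval is $\widetilde C_\alpha=\{y:\alpha/2\le\widetilde F(y)\le1-\alpha/2\}$, and its *loss* is $\mathbb E\{\widetilde F(Y_j)-U\}^2$. A small loss forces the interval to be close to the oracle's.

**Lemma 1.** *Suppose the loss is $\Delta$, and let $\epsilon>0$. With probability at least $1-3\Delta/\epsilon^3$,*

$$C^{\rm o}_{\alpha+2\epsilon}\subseteq\widetilde C_\alpha\subseteq C^{\rm o}_{\alpha-2\epsilon}\qquad\text{for all }\alpha\in(2\epsilon,1-2\epsilon).$$

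*On this event, coverage conditional on all the data is within $2\epsilon$ of $1-\alpha$.*

We call a method *oracle efficient* if its loss tends to zero.

## 3 Method

### 3.1 The rank-whitened interval

Let $R_{\mathcal D}$ be the rank vector of $Y_{\mathcal D}$, and write $R$ for the ranks of all $N$ responses. Put $J(y)=\#\{i\in\mathcal D:Y_i<y\}$, so that $J=J(Y_j)$ identifies the gap containing the target. The pair $(R_{\mathcal D},J)$ is a function of $Z$ that does not involve $g$.

Given a working law $P^{\rm w}$ and an independent uniform variable $V$, define

$$\widehat F(y)=P^{\rm w}(J<k\mid R_{\mathcal D})+V\,P^{\rm w}(J=k\mid R_{\mathcal D}),\qquad k=J(y). \tag{2}$$

Write $\widehat C_\alpha$ for its interval, $\widehat U=\widehat F(Y_j)$, and $\Delta=\mathbb E(\widehat U-U)^2$. The loss $\Delta$ does not depend on $g$.

**Theorem 1 (Finite-sample validity).** *If $P^{\rm w}=P$, then for every $g$, design and target, $\widehat U$ is uniform and independent of $R_{\mathcal D}$. In particular,*

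$$\mathbb P(Y_j\in\widehat C_\alpha\mid R_{\mathcal D})=1-\alpha.$$

Applying (2) site by site, with independent randomizations, turns the field into i.i.d. uniform variables. This is why we call it rank whitening.

A centred, absolutely continuous elliptical law with scatter matrix $\Sigma$ has the same rank distribution as $N(0,\Sigma)$. Hence a Gaussian working law gives exact coverage for all the laws in Theorem 1 of Sen and Saha (2026), and for all their increasing transformations.

### 3.2 Implementation

The probabilities in (2) can be simulated. Draw the latent data from $P^{\rm w}$ conditional on the observed ordering, draw the latent target given these values, and record its gap. For a Gaussian working law, the first step samples a Gaussian vector restricted to a convex cone, as in Hoff (2007), and the second is kriging. No estimate of $g$ and no data split is needed. The results below concern the exact probabilities.

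## 4 Theoretical guarantees

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences. We take $P^{\rm w}=P$ except in Section 4.2.

### 4.1 Finite-sample optimality

**Theorem 2 (Minimaxity at every target).** *For every $P$, design, target and predictive distribution $\widetilde F$,*

$$\sup_g\,\mathbb E\{\widetilde F(Y_j)-U\}^2\ \ge\ \Delta/4 .$$

The competitor may use $P$ and the numerical responses, and it need not have valid coverage. Thus $\Delta$ is the minimax cost of the unknown margin, up to a factor of four. If any method is oracle efficient uniformly in $g$ along a sequence of problems, rank whitening is too. We next determine when this happens.

### 4.2 Efficiency under arbitrary dependence

An increasing change of the latent scale can be absorbed into $g$, so we may place $Z$ in the unit cube.

**Theorem 3 (Oracle efficiency and misspecification).** *Let $P$ have a positive, continuously differentiable density $p$ on $(0,1)^N$, and put*

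$$\mathcal I=\mathbb E\|\nabla\log p(Z)\|^2,\qquad \eta=(N+\mathcal I)^{1/3}/N .$$

*Let $\kappa\le{\rm KL}(P\,\|\,P^{\rm w})$ be the Kullback–Leibler divergence between the laws of $R$ under $P$ and $P^{\rm w}$. Suppose $\mathcal I$ and $\kappa$ are finite. Order the sites in any fixed way, and predict $Y_n$ from $Y_1,\dots,Y_{n-1}$, with interval $\widehat C_{\alpha,n}$ and loss $\Delta_{(n)}$. Then*

$$\frac1N\sum_{n=1}^N\Delta_{(n)}\le C\eta\log(e+1/\eta)+\frac{C\kappa}{N}, \tag{3}$$

$$\frac1N\sum_{n=1}^N\bigl|\mathbb P(Y_n\in\widehat C_{\alpha,n})-(1-\alpha)\bigr|\le\Bigl(\frac{\kappa}{2N}\Bigr)^{1/2}. \tag{4}$$

If $\mathcal I=o(N^3)$ and $\kappa=o(N)$, the method is therefore oracle efficient at all but a vanishing fraction of the targets. Section S3 verifies the following cases.

*Arbitrary signal with a nugget.* Let $Z=f+\tau\xi$, where $0<\tau\le1$, $\xi$ is standard Gaussian white noise, and $f$ is any independent random vector with $\mathbb Ef_i^4\le1$. Then $\eta\le C(N\tau)^{-2/3}$. The signal may be non-Gaussian, nonstationary and nonergodic.

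*Gaussian fields without a nugget.* If $Z\sim N(0,\Sigma)$ with unit variances, then $\mathcal I\le C\operatorname{tr}\Sigma^{-1}$.

*Unknown dependence parameters.* If $P^{\rm w}=\sum_\theta w_\theta P_\theta$, then $\kappa\le\log(1/w_\theta)+{\rm KL}(P\,\|\,P_\theta)$ for every $\theta$. Consider a Gaussian family with a fixed nugget and correlations uniformly Lipschitz in $\theta\in[0,1]^k$. One mixture then gives $\kappa\le k\log(N+1)+O(1)$ throughout the family. The parameters need not be consistently estimable.

### 4.3 Sharp rates for Gaussian dependence

Let $P=N(0,\Sigma)$, where $\Sigma=LL^\top$ has unit diagonal and $\Sigma\succeq\tau^2I$ for some $\tau>0$. The whitened vector $L^{-1}Z$ has total variance $N$, and it cannot be computed without $g$. Nevertheless, the ranks determine almost all of it.

**Proposition 1 (Ranks determine the innovations).**

$$\mathbb E\bigl\|L^{-1}Z-\mathbb E(L^{-1}Z\mid R)\bigr\|^2\le C\tau^{-1}\log^3(e+N\tau).$$

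Now let $\Delta_j$ be the loss when site $j$ is predicted from all the other sites. Write $\sigma_j^2=1/(\Sigma^{-1})_{jj}$ for its kriging variance and $D=\operatorname{diag}(\sigma_j)$. Put

$$B=\|D\Sigma^{-1}D\|_{\rm op}\le\max_j\frac{\sigma_j^2}{\tau^2},\qquad m_j=1+\tau\sum_{i\ne j}(1-\Sigma_{ij})^{-1/2}.$$

**Theorem 4 (Upper and lower bounds).** *For every such $\Sigma$,*

$$\frac1N\sum_{j=1}^N\Delta_j\le\frac{CB\log^4(e+N\tau)}{N\tau}, \tag{5}$$

*and at every site,*

$$\Delta_j\ge\frac{c\,\tau^2}{\sigma_j^2\,m_j\log(e\,m_j\sigma_j/\tau)}. \tag{6}$$

By Theorem 2, the lower bound also applies to the worst-case loss of every other method.

**Corollary 1.** *Write $\bar\Delta=N^{-1}\sum_j\Delta_j$.*

*(a) For fixed $\tau$, every design and covariance with $N\ge2$ satisfy*

$$\frac{c_\tau}{N\log N}\le\bar\Delta\le\frac{C_\tau\log^4N}{N}.$$

*(b) Let $Z$ be a Matérn field of smoothness $\nu$ on $[0,1]^d$, $d\ge2$, without a nugget. Suppose the fill distance and minimum separation of the sites are both of order $N^{-1/d}$. If $\nu<d$, then $\bar\Delta$ is of order $N^{-(1-\nu/d)}$ up to logarithmic factors. If $\nu\ge d$, then $\min_j\Delta_j$ is bounded away from zero.*

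For i.i.d. data the loss is $1/(6N)$. With a nugget, no design or dependence structure changes its average order by more than logarithms. Without a nugget, the oracle is uniformly attainable in the plane for $\nu=1/2$ and $\nu=3/2$, but not for $\nu=5/2$.

The case $\nu=d$ also shows that the threshold in Theorem 3 is sharp. Choose a sequence of sites whose initial segments satisfy the conditions in (b). Then $\mathcal I=O(N^3)$, but $\Delta_{(n)}$ stays bounded away from zero.

### 4.4 A diagnostic for a specified target

The preceding upper bounds are averages, and some targets are exceptional. For example, ranks cannot reveal a shift shared by all the data, and this shift matters at a distant target. Under a mild condition on the kriging weights, it is the only obstacle.

In the setting of Section 4.3, fix $j$ and let $\mathcal D$ contain all other sites. The ordinary kriging weights $\lambda$ minimize $\operatorname{Var}(Z_j-\lambda^\top Z_{\mathcal D})$ subject to $\sum_i\lambda_i=1$. Denote the minimum by $\tilde\sigma_j^2$.

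**Theorem 5 (Equivalence to ordinary kriging).** *There are $C_\tau,c_\tau>0$, depending only on $\tau$, such that for every design and target,*

$$\mathbb E\Bigl[\widehat U-\Phi\{(Z_j-\lambda^\top Z_{\mathcal D})/\tilde\sigma_j\}\Bigr]^2\le C_\tau\|\lambda\|_1N^{-c_\tau}. \tag{7}$$

*Consequently, if $\tau$ is fixed and $\|\lambda\|_1=N^{o(1)}$, then*

$$\Delta_j=\frac16-\frac1\pi\arcsin\Bigl(\frac{\sigma_j}{2\tilde\sigma_j}\Bigr)+o(1). \tag{8}$$

In this setting, an entirely unknown margin costs asymptotically no more than an unknown constant mean. Uniform oracle efficiency at the target is possible exactly when $\sigma_j/\tilde\sigma_j\to1$. This ratio can be computed before any response is observed.

## 5 Discussion

Exact spatial prediction under an arbitrary design does not require a model for the marginal distribution. Rank whitening removes that assumption at nearly the smallest possible cost. On average the cost vanishes, unless the field is predictable at roughly the spacing of the ordered observations.

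Several limitations remain. Exact coverage requires the correct rank law, and under misspecification we control only its average error. The transformation must be common to all sites and produce no ties. The lower bounds concern uniformity over $g$, so they do not exclude efficiency for a fixed smooth transformation. We have not closed the logarithmic gap in Theorem 4, and we have not studied computation or numerical performance.

---

# Supplementary Material

Sections S1–S3 treat general latent laws, and Sections S4 and S5 treat Gaussian ones. We write $H$ for entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\phi$ for the standard normal density. We use Pinsker's inequality, $2\,{\rm TV}^2\le{\rm KL}$, and the entropy inequality

$$\mathbb E_PT\le{\rm KL}(P\,\|\,Q)+\log\mathbb E_Qe^T. \tag{S1}$$

## S1 Exact coverage and the meaning of the loss

**Proof of Theorem 1.** Condition on $R_{\mathcal D}$. Given $J=k$, the variable $\widehat U$ is uniform on an interval of length $P(J=k\mid R_{\mathcal D})$. These intervals tile $[0,1]$, so $\widehat U$ is uniform. Coverage is the event $\alpha/2\le\widehat U\le1-\alpha/2$. ∎

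**Proof of Lemma 1.** Given the data and the randomization, $h(u)=\widetilde F\{q(u)\}$ is nondecreasing with values in $[0,1]$. Also $\widetilde F(Y_j)=h(U)$ almost surely, so

$$\Delta=\mathbb E\int_0^1\{h(u)-u\}^2\,du.$$

If $h(u_0)\ge u_0+\epsilon$, the integral over $(u_0,u_0+\epsilon)$ is at least $\epsilon^3/3$. The case $h(u_0)\le u_0-\epsilon$ is symmetric. By Markov's inequality, with the stated probability $|h(u)-u|<\epsilon$ for all $u$. Evaluating at $\alpha/2\pm\epsilon$ and $1-\alpha/2\pm\epsilon$ gives the inclusions. ∎

## S2 Finite-sample optimality

**Lemma S1.** *Let $P^{\rm w}=P$. Suppose $U^*$ is uniform conditionally on $R_{\mathcal D}$, and $T=t(R_{\mathcal D},J)$ is nondecreasing in $J$. Then*

$$\mathbb E(\widehat U-U^*)^2\le4\,\mathbb E(T-U^*)^2 .$$

*Proof.* Given $R_{\mathcal D}$, the variable $T$ is almost surely a nondecreasing function of the uniform variable $\widehat U$. The monotone coupling minimizes mean squared distance between two given laws. Hence $\mathbb E(T-\widehat U)^2\le\mathbb E(T-U^*)^2$, and the triangle inequality completes the proof. ∎

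The next proof uses Ramsey's theorem to reduce a general rule to an order-based one, a device found in Moran et al. (1985).

**Proof of Theorem 2.** We may assume that $j=N$ and $\mathcal D=\{1,\dots,N-1\}$. Averaging $\widetilde F$ over its randomization preserves monotonicity and does not increase the loss. So let $T(Y)=\widetilde F(Y_N)$ be nonrandomized.

*Step 1: a set on which the rule depends only on ranks.* For a vector $k$ of $N$ distinct positive integers, let $\bar T(k)$ be the average of $T$ over $k+[0,1)^N$. Fix $\epsilon>0$. Colour each set of $N$ positive integers by the values $\lfloor\bar T(k)/\epsilon\rfloor$ of its $N!$ arrangements, indexed by their rank vectors. There are finitely many colours. Ramsey's theorem gives an infinite set $\mathcal K$ whose $N$-element subsets all have the same colour.

Choose $k_1<\dots<k_{2N-1}$ in $\mathcal K$. Let $t(r,l)$ be the value of $\bar T$ when the data occupy $k_2,k_4,\dots,k_{2N-2}$ with ranks $r$ and the target occupies $k_{2l+1}$. Since $\widetilde F$ is nondecreasing, so is $t(r,\cdot)$. On vectors of distinct elements of $\mathcal K$, the function $\bar T$ is within $\epsilon$ of the corresponding value of $t$.

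*Step 2: a transformation into that set.* Divide $[-m,m)$ into cells of length $2^{-m}$. Let $g_m$ map successive cells affinely onto the intervals $[k,k+1)$ for successive $k\in\mathcal K$. Extend it to a strictly increasing function on $\mathbb R$.

Regard $U$ as a bounded function on $\mathbb R^N$. Let $p_m$ and $U_m$ be the Lebesgue averages of the density $p$ and of $U$ over dyadic boxes of side $2^{-m}$. Then $p_m\to p$ in $L^1$ and $U_m\to U$ almost everywhere. With probability tending to one, the coordinates of $Z$ lie in distinct cells of $[-m,m)$.

On each such box, $p_m$ and $U_m$ are constant, so Jensen's inequality lets us replace $T\circ g_m$ by $\bar T$. Therefore

$$\mathbb E[T\{g_m(Z)\}-U]^2\ge\mathbb E\{t(R_{\mathcal D},J)-U\}^2-2\epsilon-o(1)\ge\Delta/4-2\epsilon-o(1),$$

by Lemma S1. Let $m\to\infty$ and then $\epsilon\to0$. ∎

## S3 Efficiency under arbitrary dependence

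We compare both the oracle and rank whitening with an intermediate predictor, which knows the ranks and a coarse label for each past latent value. The chain-rule argument for average risk follows Barron (1987).

**Proof of Theorem 3.** Divide $(0,1)$ into $K$ equal cells, and let $X_n$ be the index of the cell containing $Z_n$. Let $J_n,U_n,\widehat U_n$ refer to the $n$th prediction. Define

$$\mathcal R_n=\sigma(J_1,\dots,J_n)\ \subseteq\ \mathcal G_n=\mathcal R_n\vee\sigma(X_1,\dots,X_n)\ \subseteq\ \mathcal F_n=\sigma(Z_1,\dots,Z_n).$$

Here $\mathcal R_n$ records exactly the ordering of the first $n$ values. We use three total variation distances:

- $a_n$, between the laws of $X_n$ given $\mathcal F_{n-1}$ and given $\mathcal G_{n-1}$;
- $b_n$, between the laws of $J_n$ given $\mathcal G_{n-1}$ and given $\mathcal R_{n-1}$;
- $d_n$, between the laws of $J_n$ given $\mathcal R_{n-1}$ under $P$ and under $P^{\rm w}$.

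The chain rule and Pinsker's inequality give

$$2\sum_n\mathbb Ed_n^2\le\kappa. \tag{S2}$$

Under $P^{\rm w}$, coverage given $\mathcal R_{n-1}$ is exact. The $n$th coverage error is thus at most $\mathbb Ed_n$, and Cauchy–Schwarz proves (4).

*Step 1: the labels retain the predictive information.* Let $\bar P$ give each product of cells the same mass as $P$, spread uniformly. The uniform law on a cube of side $h$ satisfies

$$\operatorname{Ent}(f^2)\le(2h^2/\pi^2)\,\mathbb E\|\nabla f\|^2$$

in every dimension (Bakry et al., 2014, Section 5.7, with tensorization). Applying this to $\sqrt p$ on each cube and summing gives

$$D_K:={\rm KL}(P\,\|\,\bar P)\le\mathcal I/K^2 .$$

Under $\bar P$, the law of $X_n$ given $\mathcal F_{n-1}$ is $P(X_n\in\cdot\mid X_{<n})$. Hence Pinsker's inequality, data processing and the chain rule give

$$2\sum_n\mathbb Ea_n^2\le\sum_n\{H(X_n\mid X_{<n})-H(X_n\mid\mathcal F_{n-1})\}\le D_K. \tag{S3}$$

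*Step 2: single cells have small conditional probability.* Put $v_n=\max_kP(X_n=k\mid\mathcal F_{n-1})$, and let $f_n$ be the density of $Z_n$ given $\mathcal F_{n-1}$. Then

$$Kv_n\le\sup f_n\le1+\int|f_n'|\le1+\Bigl(\int f_n'^2/f_n\Bigr)^{1/2}.$$

Marginalization reduces Fisher information, so $\mathbb E\int f_n'^2/f_n\le\mathbb E(\partial_n\log p)^2$. It follows that

$$\sum_n\mathbb Ev_n^2\le2(N+\mathcal I)/K^2. \tag{S4}$$

*Step 3: few observations are extreme in their cell.* Call $n$ *extreme* if $Z_n$ is the smallest or largest of those $Z_1,\dots,Z_n$ that lie in its cell. Let $S$ count the extreme indices.

Under $\bar P$ and given all labels, values within each cell are i.i.d., so their successive relative ranks are independent and uniform. The indicators of being extreme are therefore independent, with probability at most $2/r$ for the $r$th arrival in a cell. By concavity, these probabilities sum to at most $2K\{1+\log(1+N/K)\}$. A Bernoulli variable $\beta$ satisfies $\log\mathbb Ee^\beta\le(e-1)\mathbb E\beta$, so (S1) gives

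$$\mathbb E_PS\le D_K+CK\log(e+N/K). \tag{S5}$$

*Step 4: the labels add little to the ranks.* Expanding conditional entropy gives

$$H(X_{\le n}\mid\mathcal R_n)=H(X_{<n}\mid\mathcal R_{n-1})-I(J_n;X_{<n}\mid\mathcal R_{n-1})+H(X_n\mid\mathcal G_{n-1},J_n).$$

This is a form of the conservation law of Massey and Massey (2005). Summing over $n$ and using Pinsker's inequality,

$$2\sum_n\mathbb Eb_n^2\le\sum_nH(X_n\mid\mathcal G_{n-1},J_n).$$

The earlier values divide $(0,1)$ into gaps. Given $\mathcal G_{n-1}$ and $J_n$, we know which of the $K-1$ interior cell boundaries lie in the gap receiving $Z_n$. Suppose there are $r$ of them. Then $X_n$ is determined by the number $l\in\{0,\dots,r\}$ that lie below $Z_n$.

The Catalan numbers satisfy $c_0=c_1=1$ and $\sum_{l=0}^rc_lc_{r-l}=c_{r+1}\le4c_r$. Bounding entropy by cross-entropy against the probabilities $c_lc_{r-l}/c_{r+1}$ gives

$$H(X_n\mid\mathcal G_{n-1},J_n)\le\mathbb E(\log c_r-\log c_l-\log c_{r-l})+\mathbb P(r\ge1)\log4 .$$

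The first term is the expected decrease of $\sum_{\rm gaps}\log c_{r({\rm gap})}$ when $Z_n$ is inserted. This potential starts at $\log c_{K-1}\le K\log4$ and remains nonnegative.

If $r\ge1$, no earlier value separates $Z_n$ from one of the boundaries of its cell, so $n$ is extreme. Consequently,

$$2\sum_n\mathbb Eb_n^2\le(K+\mathbb ES)\log4. \tag{S6}$$

*Step 5: comparison with the oracle.* Suppose both ends of gap $l$ are earlier values in cell $k$. This is a $\mathcal G_{n-1}$-measurable event, and on it

$$\{X_n<k\}\subseteq\{J_n<l\}\subseteq\{J_n\le l\}\subseteq\{X_n\le k\}.$$

If $n$ is not extreme, this applies to the realized pair $(l,k)=(J_n,X_n)$. Then $\widehat U_n$ is within $d_n+b_n+a_n$ of the interval

$$[P(X_n<k\mid\mathcal F_{n-1}),\ P(X_n\le k\mid\mathcal F_{n-1})].$$

That interval contains $U_n$ and has length at most $v_n$. Hence

$$|\widehat U_n-U_n|\le\mathbf 1\{n\text{ is extreme}\}+a_n+b_n+d_n+v_n .$$

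Squaring and using (S2)–(S6),

$$\sum_n\Delta_{(n)}\le C\{K\log(e+N/K)+(N+\mathcal I)/K^2+\kappa\}.$$

Taking $K=\lceil\eta N\rceil$ proves (3). ∎

**Verification of the examples.** Map each coordinate to $(0,1)$ by $z\mapsto1/2+\pi^{-1}\arctan z$. If $p_0$ is the original density, the $i$th score becomes

$$\pi(1+Z_i^2)\,\partial_i\log p_0(Z)+2\pi Z_i.$$

For $N(0,\Sigma)$, its second moment is at most $C(\Sigma^{-1})_{ii}$, by Cauchy–Schwarz and $(\Sigma^{-1})_{ii}\ge1$. For $Z=f+\tau\xi$, we have $\partial_i\log p_0(Z)=-\mathbb E(\xi_i\mid Z)/\tau$, so Jensen's inequality bounds the second moment by $C/\tau^2$.

The mixture bound follows from $P^{\rm w}\ge w_\theta P_\theta$. Two centred Gaussian laws with covariances $\Sigma,\Sigma'\succeq\tau^2I$ have divergence at most $\|\Sigma-\Sigma'\|_F^2/(2\tau^4)$. A uniform mixture over a parameter grid of mesh $1/N$ therefore gives the stated bound.

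## S4 Sharp rates for Gaussian dependence

### S4.1 Ranks determine the innovations

**Proof of Proposition 1.** Put $x=L^{-1}Z$ and $M=N\tau$. The left side is at most $N=M/\tau$, so we may assume $M\ge3$.

*Step 1: the value of side information.* Let $A$ be a discrete random variable, and let $\widehat Z$ be a function of $(R,A)$. We claim that

$$\mathbb E\|x-\mathbb E(x\mid R)\|^2\le2H(A)+\tau^{-2}\,\mathbb E\|Z-\widehat Z\|^2. \tag{S7}$$

Given $R$, the vector $x$ is standard Gaussian restricted to a convex set. Every exponential tilt of this law has covariance at most $I$ (Brascamp and Lieb, 1976). Its centred log moment generating function is therefore at most $\|t\|^2/2$.

Apply (S1) to $t^\top\{x-\mathbb E(x\mid R)\}$, comparing the laws given $(R,A)$ and given $R$, and optimize over $t$. As in Russo and Zou (2016), this yields

$$\mathbb E\|\mathbb E(x\mid R,A)-\mathbb E(x\mid R)\|^2\le2I(x;A\mid R)\le2H(A).$$

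Also $\mathbb E\|x-\mathbb E(x\mid R,A)\|^2\le\mathbb E\|L^{-1}(Z-\widehat Z)\|^2$. Adding these bounds proves (S7).

*Step 2: distributions within cells.* Write $Z=f+\tau\xi$, where $\xi\sim N(0,I)$ is independent of $f\sim N(0,\Sigma-\tau^2I)$. Set $a=(2\log M)^{1/2}$ and $\delta=\tau/a$. Write $Z_i=\delta(X_i+T_i)$, with integer $X_i$ and $T_i\in[0,1)$.

Given $(f,X)$, the $T_i$ are independent, with densities proportional to

$$\exp\{-\beta_it-t^2/(2a^2)\},\qquad\beta_i=(\delta X_i-f_i)/(a\tau).$$

Call $i$ *irregular* if $|\beta_i|>2$. This implies $|\xi_i|>a$, so the expected number of irregular indices is at most $Ne^{-a^2/2}=1/\tau$.

Let $\mathcal H$ be the convex hull of the distribution functions of these densities for $|\beta|\le2$. Each member has derivative at least $c$ on $[0,1]$. It also extends to an entire function bounded by $C$ on the disc of radius two, so its $l$th Taylor coefficient is at most $C2^{-l}$ in absolute value. Truncating after $O\{\log(1+m)\}$ terms and rounding the coefficients shows that $\mathcal H$ has a uniform $1/m$-net $\mathcal H_m\subseteq\mathcal H$ with

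$$\log|\mathcal H_m|\le C\log^2(1+m).$$

*Step 3: reconstruction.* Consider a cell with $m\ge1$ points. Replace each irregular $T_i$ by an independent draw with $\beta=0$, and call the resulting sample $T'$. Let $G\in\mathcal H$ be the average of its $m$ conditional distribution functions, and choose $\widehat G\in\mathcal H_m$ within $1/m$ of $G$.

Let $A$ record every cell count and each chosen $\widehat G$. From $(R,A)$ we know the cell of each point and its rank $r$ within that cell. We estimate its position by $\widehat G^{-1}(r/m)$, which defines $\widehat Z$.

Given $(f,X)$, Hoeffding's inequality yields

$$\mathbb P\{|G(T'_{(r)})-r/m|>u\}\le2e^{-2mu^2}.$$

Since $\widehat G'\ge c$, it follows that $\sum_r\mathbb E\{T'_{(r)}-\widehat G^{-1}(r/m)\}^2\le C$. Sorting contracts Euclidean distance, so $\sum_r(T_{(r)}-T'_{(r)})^2$ is at most the number of irregular points in the cell. Writing $n_k$ for the count in cell $k$ and using $\delta\le\tau$,

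$$\tau^{-2}\,\mathbb E\|Z-\widehat Z\|^2\le C\sum_k\mathbb P(n_k\ge1)+C/\tau .$$

The right side of (S7) is therefore at most

$$C/\tau+C\sum_k\{H(n_k)+\mathbb E\log^2(1+n_k)\}. \tag{S8}$$

*Step 4: summation over cells.* If cell $k$ is at distance $z_k$ from zero, then $\mu_k=\mathbb En_k\le Me^{-z_k^2/2}$. The geometric law maximizes entropy for a given mean, so

$$H(n_k)\le\log(1+\mu_k)+\mu_k\log(1+1/\mu_k).$$

There are at most $Ca^2/\tau$ cells with $z_k\le2a$. Each contributes at most $C\log^2M$ to (S8), by concavity of $u\mapsto\log^2(e+u)$.

Every other cell has $\mu_k\le e^{-z_k^2/4}\le1$ and contributes at most $C\mu_k^{1/2}$. These contributions total at most $C/\delta$. Hence (S8) is at most $C\tau^{-1}\log^3M$. ∎

### S4.2 The upper bound

Let $e_j=\sigma_j(\Sigma^{-1}Z)_j$ be the standardized kriging error, so that $U=\Phi(e_j)$. Proposition 1 recovers $e_j$ from ranks that include the target. Log-concavity converts this into a statement about prediction.

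**Lemma S2.** *If $\epsilon_j=\mathbb E\operatorname{Var}(e_j\mid R)$, then $\Delta_j\le C\epsilon_j\log(e/\epsilon_j)$.*

*Proof.* We use two facts about log-concave laws on the line. First, a density $q$ with mean $x$ and standard deviation $s$ satisfies $q\le1/s$ and $q(x)\ge1/(8s)$ (Lovász and Vempala, 2007, Lemma 5.5). Second, a log-concave or constant variable $\zeta$ satisfies

$$\mathbb P(|\zeta|<\mathbb E|\zeta|/40)\le1/4. \tag{S9}$$

Indeed, (S9) follows from Chebyshev's inequality when $|x|\ge4s$, and from the density bound otherwise.

*Step 1: the law of the error within a gap.* Condition on $R_{\mathcal D}$. Then $Z_{\mathcal D}$ is log-concave and $e_j$ is an independent standard normal variable. Put

$$\ell_k=\{Z_{\mathcal D,(k)}-\mathbb E(Z_j\mid Z_{\mathcal D})\}/\sigma_j,\qquad \ell_0=-\infty,\quad\ell_N=\infty.$$

Since the ordering is fixed, each finite $\ell_k$ is linear in $Z_{\mathcal D}$. We have $J=k$ when $\ell_k<e_j<\ell_{k+1}$.

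Fix $k$. By Prékopa's theorem, $h(t)=\mathbb P(\ell_k<t<\ell_{k+1})$ is log-concave. The density $q$ of $e_j$ given $J=k$ is proportional to $\phi h$. Let $x$ and $s$ be its mean and standard deviation. Suppose that

$$s(1+|x|)\le c_0, \tag{S10}$$

where the absolute constant $c_0$ is small enough that $|\log\{\phi(t)/\phi(x)\}|\le1$ whenever $|t-x|\le60s$.

*Step 2: the ends of the gap concentrate.* We have $q(x\pm60s)\le e^{-2}q(x)$, since otherwise log-concavity would give $q$ mass at least $60e^{-2}/8>1$. Thus $h(x\pm60s)\le h(x)/e$. By log-concavity,

$$h(t)\le h(x)e^{-|t-x|/(60s)}\qquad\text{for }|t-x|\ge60s .$$

In particular, $k$ is not an outer gap, since for those gaps $h$ tends to one in one direction.

On $|t-x|\le60s$, the density $q$ has mass at least $1/2$, and $h(t)/h(x)\ge sq(t)/e$. Hence $\int h\ge sh(x)/(2e)$. Together with the tail bound, this gives

$$\int|t-x|\,h(t)\,dt\le Cs\int h(t)\,dt .$$

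Let $\gamma=\ell_{k+1}-\ell_k$, and let $\ell$ be either end point. By Fubini's theorem, $\int h=\mathbb E\gamma$, and the left side equals

$$\mathbb E\int_{\ell_k}^{\ell_{k+1}}|t-x|\,dt\ge\tfrac14\,\mathbb E(\gamma|\ell-x|).$$

Applying (S9) to $\gamma$ and to $\ell-x$ gives $\mathbb E(\gamma|\ell-x|)\ge c\,\mathbb E\gamma\,\mathbb E|\ell-x|$. Therefore $\mathbb E|\ell-x|\le Cs$.

*Step 3: the loss.* On $J=k$, the value $\widehat U$ lies between $\mathbb E\Phi(\ell_k)$ and $\mathbb E\Phi(\ell_{k+1})$, so it is within $Cs$ of $\Phi(x)$. The conditional mean square of $U-\Phi(x)$ is at most $s^2$. Thus the conditional loss is at most $Cs^2$ whenever (S10) holds.

Now remove the conditioning, so that $x=\mathbb E(e_j\mid R)$ and $s^2=\operatorname{Var}(e_j\mid R)$. Jensen's inequality gives $\mathbb Ee^{tx}\le e^{t^2/2}$. Hence, for $u>0$,

$$\Delta_j\le C\epsilon_j+\mathbb P\{s(1+|x|)>c_0\}\le C(1+u)^2\epsilon_j+2e^{-u^2/2}.$$

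Take $u^2=2\log(e/\epsilon_j)$. ∎

**Proof of (5).** The vector $(e_j)$ equals $DL^{-\top}(L^{-1}Z)$, and $\|DL^{-\top}\|_{\rm op}^2=B\ge1$. By Proposition 1,

$$\frac1N\sum_j\epsilon_j\le\min\Bigl\{1,\ \frac{CB\log^3(e+N\tau)}{N\tau}\Bigr\}.$$

The function $u\log(e/u)$ is increasing and concave on $(0,1]$. Lemma S2 and Jensen's inequality give (5). ∎

### S4.3 The lower bound

For a bounded smooth vector field $v$ with bounded derivatives, define $S_v=v(Z)^\top\Sigma^{-1}Z-\operatorname{div}v(Z)$. Gaussian integration by parts (Nualart, 2006, Section 1.3) gives, for smooth $T$ with bounded gradient,

$$\mathbb E(S_vT)=\mathbb E(v^\top\nabla T),\qquad \mathbb ES_v^2=\mathbb E(v^\top\Sigma^{-1}v)+\mathbb E\operatorname{tr}\{(\nabla v)^2\}. \tag{S11}$$

**Proof of (6).** For a frequency $\omega$ chosen below, put

$$\psi(t)=\cos(\omega t/\tau)\,e^{-t^2/(2\tau^2)},\qquad v_i(z)=\psi(z_i-z_j).$$

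*Step 1: a perturbation that preserves ranks.* On the hyperplane $z_i=z_k$ we have $v_i=v_k$. Thus $v$ is tangent to every face of each cone on which $R$ is constant. If $p$ is the Gaussian density, then $S_vp=-\operatorname{div}(vp)$, so the divergence theorem gives $\mathbb E(S_v\mid R)=0$. Since $\widehat U$ is a function of $(R,V)$, Cauchy–Schwarz yields

$$\Delta_j\ge\{\mathbb E(v^\top\nabla U)\}^2/\,\mathbb ES_v^2. \tag{S12}$$

*Step 2: the denominator.* Since $v_j\equiv1$, we have $\operatorname{tr}\{(\nabla v)^2\}=\sum_{i\ne j}\psi'(Z_i-Z_j)^2$. The density of $Z_i-Z_j$ is at most $(1-\Sigma_{ij})^{-1/2}$. Also $\int\psi^2\le C\tau$ and $\int\psi'^2\le C(1+\omega^2)/\tau$. By (S11),

$$\mathbb ES_v^2\le C(1+\omega^2)\,m_j/\tau^2 .$$

*Step 3: the numerator.* Write $\sigma_je_j=Z_j-\sum_{i\ne j}w_iZ_i$. Then $\|w\|\le\sigma_j/\tau$ and

$$v^\top\nabla U=\sigma_j^{-1}\phi(e_j)\Bigl(1-\sum_{i\ne j}w_iv_i\Bigr).$$

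Reweight the law of $Z$ by $\phi(e_j)/\mathbb E\phi(e_j)$, and denote the new expectation by $\widetilde{\mathbb E}$. The new law is centred Gaussian with covariance at least $\Sigma/2$. Under it, $Z_i-Z_j$ has variance $t_i^2\ge1-\Sigma_{ij}\ge\tau^2$. A Gaussian integral gives

$$0\le\widetilde{\mathbb E}v_i=\frac{\tau}{(\tau^2+t_i^2)^{1/2}}\exp\Bigl\{-\frac{\omega^2t_i^2}{2(\tau^2+t_i^2)}\Bigr\}\le\frac{\tau e^{-\omega^2/4}}{(1-\Sigma_{ij})^{1/2}} .$$

Since $\tau(1-\Sigma_{ij})^{-1/2}\le1$, Cauchy–Schwarz gives

$$\Bigl|\sum_{i\ne j}w_i\widetilde{\mathbb E}v_i\Bigr|\le(\sigma_j/\tau)\,m_j^{1/2}e^{-\omega^2/4}.$$

Choose $\omega^2=4\log(2m_j^{1/2}\sigma_j/\tau)$, so that the right side is $1/2$. Then $\mathbb E(v^\top\nabla U)\ge c/\sigma_j$, and (S12) proves (6). ∎

**Proof of Corollary 1.** For (a), use $\sigma_j\le1$, $B\le\tau^{-2}$ and $m_j\le N$.

In (b), constants may depend on $d$, the covariance and the quasi-uniformity constants. The spectral density is comparable to $(1+\|\omega\|^2)^{-\nu-d/2}$. For such a kernel, separation $h$ implies $\lambda_{\min}(\Sigma)\ge ch^{2\nu}$ (Wendland, 2005, Theorem 12.3). A sufficiently small fill distance $h$ implies kriging variance at most $Ch^{2\nu}$ (Wu and Schaback, 1993).

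Deleting one site does not change the order of the fill distance. We may thus take $\tau=cN^{-\nu/d}$, with $\sigma_j\le C\tau$ and $B\le C$.

Restricting the spectral integral to a small ball gives $1-\Sigma_{ij}\ge c\|s_i-s_j\|^2$. Since $d\ge2$, a packing bound gives $\sum_{i\ne j}\|s_i-s_j\|^{-1}\le CN$. Hence $m_j\le C(1+N\tau)$, and both conclusions follow from Theorem 4. ∎

## S5 The loss at a specified target

We show that the ranks determine the latent values up to a common shift. The shift then cancels, because the ordinary kriging weights sum to one.

**Proof of Theorem 5.** Here constants may depend on $\tau$, and we may assume that $n=N-1$ is large. Write $W=Z_{\mathcal D}=f+\tau\xi$ as in Section S4.1, and put $\Gamma=\operatorname{Cov}(W)^{-1}W$, so that $\mathbb E\Gamma_i^2\le\tau^{-2}$. Define

$$F_n(t)=\frac1n\sum_i\mathbf 1\{W_i\le t\},\qquad G(t)=\frac1n\sum_i\Phi\Bigl(\frac{t-f_i}{\tau}\Bigr).$$

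Given $f$, apply Hoeffding's inequality at the quantiles $G^{-1}(k/n)$. Monotonicity then gives $\mathbb E\|F_n-G\|_\infty\le Cn^{-1/3}$.

*Step 1: the ranks determine the density at each quantile.* Let $\Lambda(k/n)$ be $n^{-1}$ times the sum of $\Gamma_i$ over observations of rank greater than $k$, and interpolate linearly. Put $\widehat\Lambda=\mathbb E(\Lambda\mid R_{\mathcal D})$. We claim that, for every $t$,

$$\mathbb E\bigl|G'(t)-\widehat\Lambda\{G(t)\}\bigr|\le Cn^{-1/6}. \tag{S13}$$

First, $\|\Lambda-\widehat\Lambda\|_\infty\le n^{-1/2}\|\Gamma-\mathbb E(\Gamma\mid R_{\mathcal D})\|$. Its expectation is at most $Cn^{-1/2}\log^{3/2}n$, by Proposition 1 applied to $W$.

Second, $|\Lambda(u)-\Lambda(u')|\le|u-u'|^{1/2}n^{-1/2}\|\Gamma\|$. Therefore $\mathbb E|\Lambda\{G(t)\}-\Lambda\{F_n(t)\}|\le Cn^{-1/6}$.

It remains to compare $G'(t)$ with

$$\Lambda\{F_n(t)\}=\frac1n\sum_i\Gamma_i\mathbf 1\{W_i>t\}.$$

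Put $\chi(z)=\Phi\{(z-t)/b\}$, where $b=n^{-1/3}$. We make three replacements and bound each error in $L^1$.

- Replacing the indicators by $\chi(W_i)$ costs at most $Cb^{1/2}$, by Cauchy–Schwarz.
- Replacing $n^{-1}\sum_i\Gamma_i\chi(W_i)$ by $n^{-1}\sum_i\chi'(W_i)$ costs at most $C/(b\sqrt n)$, by (S11) with $v_i=\chi(W_i)$.
- Replacing this last average by $G'(t)$ costs at most $Cb+1/(b\sqrt n)$. Indeed, given $f$, its variance is at most $1/(nb^2)$, and its mean is within $Cb$ of $G'(t)$ because $G'$ is Lipschitz.

Each error is $O(n^{-1/6})$, which proves (S13).

*Step 2: integration recovers the latent scale.* Put $a^2=\tau^2(\log n)/24$ and $p_0=n^{-1/12}/4$. Let $\mathcal E$ be the event that $|f_i|\le a/2$ for at least three quarters of the indices. Markov's inequality gives

$$\mathbb P(\mathcal E^c)\le4e^{-a^2/8}\le Cn^{-c}.$$

On $\mathcal E$, we have $G'\ge\frac34\phi\{3a/(2\tau)\}\ge p_0$ throughout $[-a,a]$. Once $a\ge1$, this interval also contains the median $t_0=G^{-1}(1/2)$.

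Define the increasing function

$$h(u)=\int_{1/2}^u\frac{du'}{\max\{\widehat\Lambda(u'),p_0\}},$$

which depends only on $R_{\mathcal D}$. Substitute $u'=G(z)$ and use the fact that $h$ is $p_0^{-1}$-Lipschitz. On $\mathcal E$, for all $|t|\le a$, this gives

$$|h\{F_n(t)\}-(t-t_0)|\le p_0^{-1}\Bigl[\|F_n-G\|_\infty+\int_{-a}^a\bigl|G'(z)-\widehat\Lambda\{G(z)\}\bigr|\,dz\Bigr].$$

By (S13), the right side has expectation at most $Can^{-1/12}$.

Let $\tilde h$ be $h$ truncated to $[-2a,2a]$. Truncation does not increase the preceding error, since $|t-t_0|\le2a$. For $|t|>a$, the error is at most $3a+|t|$. Each $Z_i$ is standard normal, so for every site, including the target,

$$\mathbb E\bigl[\mathbf 1_{\mathcal E}\,|\tilde h\{F_n(Z_i)\}-(Z_i-t_0)|\bigr]\le Cn^{-c}. \tag{S14}$$

*Step 3: comparison with ordinary kriging.* Put

$$r=Z_j-\lambda^\top W,\qquad\widehat r=\tilde h(J/n)-\sum_i\lambda_i\tilde h\{F_n(W_i)\}.$$

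Since $\sum_i\lambda_i=1$, the shift $t_0$ cancels, and (S14) gives $\mathbb E(\mathbf 1_{\mathcal E}|\widehat r-r|)\le C\|\lambda\|_1n^{-c}$.

By the optimality of $\lambda$, the error $r$ is uncorrelated with every difference $W_i-W_k$. It is therefore independent of $R_{\mathcal D}$, and $U^*=\Phi(r/\tilde\sigma_j)$ is uniform given $R_{\mathcal D}$. The variable $T=\Phi(\widehat r/\tilde\sigma_j)$ is a function of $(R_{\mathcal D},J)$ that is nondecreasing in $J$. Since $\tilde\sigma_j\ge\tau$, Lemma S1 gives

$$\mathbb E(\widehat U-U^*)^2\le4\,\mathbb E|T-U^*|\le4\,\mathbb P(\mathcal E^c)+4\tau^{-1}\mathbb E(\mathbf 1_{\mathcal E}|\widehat r-r|).$$

As $\|\lambda\|_1\ge1$, this proves (7).

Finally, $e_j$ and $r/\tilde\sigma_j$ are jointly standard normal with correlation $\rho=\sigma_j/\tilde\sigma_j$. The classical formula $\operatorname{Cov}(U,U^*)=(2\pi)^{-1}\arcsin(\rho/2)$ gives

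$$\mathbb E(U-U^*)^2=\frac16-\frac1\pi\arcsin(\rho/2).$$

Together with (7) and the triangle inequality, this proves (8). ∎
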